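# A 9/8 barrier for node lifting and low-rank cutting planes in the Symmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

Node lifting turns facets of small traveling salesman polyhedra into valid inequalities for large ones, and general cutting planes and branching can then be applied. We prove that this approach leaves a constant gap on metric instances. For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all large $n$. Take all tight triangular node liftings, with unchanged right-hand side, of all valid inequalities on at most $\delta n$ nodes, and apply $\delta n$ rounds of split cuts. On some metric with $n$ cities the integrality ratio is still at least $9/8-\varepsilon$. This remains true after branching on edge variables with up to $2^{\delta n}$ leaves, and for lattice cuts of any fixed dimension. If each round also applies the semidefinite Lovász–Schrijver operator, the ratio is at least $15/14-\varepsilon$. On other metrics, all these tools together close at most a fraction $\varepsilon$ of a constant gap of the subtour relaxation. For node lifting from $k$ nodes alone, the ratio is $1+\Omega(1/\log k)$ already on series-parallel graphs.

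*Key words:* Symmetric traveling salesman problem, graphical relaxation, node lifting, local cut, split cut, branch-and-cut, integrality ratio.

## 1. Introduction and notation

Throughout, $V_n$ is a set of $n$ *cities* and $E_n$ is the edge set of the complete graph on $V_n$. A vector $c\in\mathbb R^{E_n}$ is a *semimetric* if it is nonnegative and satisfies the triangle inequality. It is a *metric* if it is also positive. For $Q\subseteq V_n$, we write $\tau(c,Q)$ for the least $c$-length of a closed walk through all cities of $Q$. Thus $\tau(c)=\tau(c,V_n)$ is the length of a shortest Hamiltonian cycle.

The polytope STSP($n$) is the convex hull of the Hamiltonian cycles, and GTSP($n$) is the convex hull of the spanning closed walks. The subtour relaxation SEP($n$) consists of the vectors $x\ge0$ that have value 2 on the edges at each city (the *degree equations*) and value at least 2 on each cut. For a relaxation $P$ we set $z(c,P)=\min\{cx\mid x\in P\}$, and we call $\tau(c)/z(c,P)$ its *integrality ratio* on $c$.

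Naddef and Rinaldi (1993) showed that each nontrivial facet of STSP($n$) is defined by a *tight triangular* inequality, whose coefficient vector is a semimetric, and that this inequality defines a facet of GTSP($n$). They proposed to describe these polyhedra by lifting and composing small inequalities. Carr (2004) showed that the node liftings of inequalities of bounded size lie in a class that can be separated in polynomial time. Applegate, Bixby, Chvátal and Cook (2001) made lifting a practical tool with their *local cuts*, which are found by shrinking the cities to a few nodes and separating over the small polyhedron. We ask how good a bound this approach gives in the worst case. The following relaxation is essentially Carr's.

**Definition 1.1.** For $k\ge2$, $R_k(n)$ is the set of vectors $x\ge0$ that satisfy the degree equations and

$$fx\ge\tau(f,Q)\qquad\text{for every semimetric } f \text{ on } V_n \text{ and every } Q\subseteq V_n \text{ with } |Q|\le k. \tag{1.1}$$

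Taking for $f$ the incidence vector of a cut shows that $R_k(n)\subseteq \mathrm{SEP}(n)$. The system (1.1) implies every tight triangular inequality obtained by node lifting, with unchanged right-hand side, from a valid inequality on at most $k$ nodes. This covers zero-lifting and every sequence of 1-node liftings between facets of GTSP (Naddef and Rinaldi (1993), Theorem 4.2). It also covers all local cuts on at most $k$ shrunk nodes, because a valid inequality for GTSP($k$) stays valid when its coefficients are lowered to shortest-path distances.

We strengthen $R_k(n)$ further by general cutting planes.

**Definition 1.2.** Let $P\subseteq[0,1]^{E_n}$ be compact and convex, and let $t\ge1$. The *$t$-dimensional lattice closure* of $P$ is

$$L_t(P)=\bigcap_{\Pi\in\mathbb Z^{t\times E_n}}\operatorname{conv}\{x\in P\mid \Pi x\in\mathbb Z^t\}.$$

The set $N_+(P)$ consists of the vectors $x$ for which there is a positive semidefinite matrix $Y$, with columns $Y_i$ for $i\in\{0\}\cup E_n$, such that $Y_0=\operatorname{diag}Y=(1,x)$ and such that $Y_i$ and $Y_0-Y_i$ lie in the cone generated by $\{1\}\times P$ for all $i\in E_n$. We set $L_t^+(P)=L_t(P)\cap N_+(P)$.

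These operators come from Dash, Günlük and Morán (2020) and Lovász and Schrijver (1991). Already $L_1(P)$ satisfies all split cuts for $P$, and hence all Chvátal–Gomory, Gomory mixed-integer and lift-and-project cuts. In particular, one round yields the comb and domino-parity inequalities of every size (see Letchford (2000)).

A *branching tree* is a binary tree in which each inner node fixes one edge variable, to 0 in one child and to 1 in the other. We identify a leaf with the face $\Phi$ of the unit cube given by its fixings. If a convex combination of points of the cube lies in $\Phi$, then all these points lie in $\Phi$. Hence $\mathcal L(P)\cap\Phi\subseteq\mathcal L(P\cap\Phi)$ for $\mathcal L\in\{L_t,L_t^+\}$. Suppose that a branch-and-cut procedure starts from $P$ and applies at most $r$ rounds of $\mathcal L$ along each path, interleaved with the branchings in any way. Then its relaxation at $\Phi$ contains $\mathcal L^r(P)\cap\Phi$.

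Our main result (Theorem 4.5) is that, for every $t$ and $\varepsilon$, there is $\delta>0$ such that $L_t^r(R_k(n))$ has integrality ratio at least $9/8-\varepsilon$ on some metric, for all large $n$ and all $k,r\le\delta n$. No branching tree with at most $2^{\delta n}$ leaves improves this. For $L_t^+$ the corresponding constant is $15/14$.

Several lower bounds are known for parts of this system. Goemans (1995) proved that comb inequalities improve the subtour bound by a factor of at most $10/9$, and clique-tree inequalities by at most $8/7$. For path inequalities the factor is $4/3$, so this comparison leaves no gap once they are included. Chvátal, Cook and Hartmann (1989) proved that the Chvátal rank of SEP($n$) is at least linear, and Cook and Dash (2001) extended this to Chvátal–Gomory cuts combined with $N_+$. Dey, Dubey and Molinaro (2023) gave exponential lower bounds for branch-and-bound trees. These three results concern exact solution. Cheung (2005) showed that the ratio $4/3$ survives $o(n)$ rounds of the Lovász–Schrijver procedure, on instances whose gap is closed by path inequalities. Pegden and Sevekari (2020) showed that combs of bounded size leave a gap on random Euclidean instances. Pelleriti and Pokutta (2026) proved that linear and semidefinite formulations of subexponential size have ratio at least $1.0088$. Split closures are not known to have formulations of that size. To our knowledge, no constant gap was known for iterated split or Chvátal–Gomory closures of SEP($n$), even without node lifting.

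The idea of the construction is as follows. An instance consists of $N$ circles of cities, joined by links in the pattern of a $q$-regular graph. A tour must use $N$ links, at a cost of about 2 each. However, a small set $A$ of circles is incident with nearly $(q-1)|A|$ links. If each link is used with frequency just above $1/(q-1)$, then every small set of circles can be connected *outwards*, to circles that have not yet been inspected. The relaxations never detect that this cannot be done for all circles at once. They pay for about $qN/(2(q-1))$ links instead of $N$.

The proof also uses several known techniques. Induction over a protected family of fractional points goes back to Chvátal, Cook and Hartmann (1989); see also Buresh-Oppenheim et al. (2006). Closed sets in expanders are used as in Alekhnovich, Arora and Tourlakis (2011). Changing a few coordinates to make a linear form integral is related to an argument of Fleming et al. (2021). The branching argument follows Pudlák and Impagliazzo (2000).

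The theorems have limits. They do not cover inequalities that have both more than $\delta n$ essential nodes and rank above $\delta n$, as very large compositions may. They also do not cover branching on general disjunctions or arbitrary extended formulations.

Section 2 describes the instances and Section 3 the fractional points. Section 4 shows that these points survive lifting, cutting and branching. Section 5 gives a separate construction on series-parallel graphs, for node lifting alone.

## 2. The instances

Fix integers $d\ge3$, $q\in\{d+1,d+2\}$ and $\ell\ge10$, and set

$$\eta=1/\ell,\qquad M=4qd\ell .$$

For a node set $X$ of a graph, let $i(X)$ be the number of edges with both ends in $X$. We use a known property of random regular graphs (Hoory, Linial and Wigderson (2006), Theorem 4.16). There is $\kappa>0$ such that, for every large even $N$, some simple $q$-regular graph $G$ on $N$ nodes satisfies

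$$i(X)\le(1+\eta/2)|X|\qquad\text{whenever } |X|\le\kappa N. \tag{2.1}$$

We fix such a graph and assume that $\kappa\le\eta$. Let $G^+$ be obtained from $G$ by adding a node $o$, the *hub*, adjacent to all other nodes. The edges of $G^+$ are called *links*. Those of $G$ are *ordinary*, and the others are *hub links*.

**Definition 2.1.** The weighted graph $\Gamma$, whose nodes are called *sites*, is built as follows.

(i) Each node of $G$ becomes a *circle*, that is, a cycle of $q\ell$ sites with edges of length $\eta$. Every $\ell$-th site is a *port*. The ports divide the circle into $q$ *arcs* of length 1. The hub is a single site.

(ii) Each ordinary link becomes an edge of length 1 between ports of its two circles. Each port receives exactly one ordinary link.

(iii) Each hub link becomes an edge of length 3 from the hub to one port of its circle.

We put one city at each site of each circle. For each link $e$ we put two more cities $a_e,a'_e$ at one of its end sites and four more cities $b_e,w_e^0,w_e^1,b'_e$ at the other. This gives $(q\ell+3q+6)N$ cities. To reach a larger number $n$, we add cities at the hub. The semimetric $c$ is the distance in $\Gamma$ between the sites of the cities.

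**Lemma 2.2.** *We have $\tau(c)\ge(q+2-2\eta)N$ and $z(c,\mathrm{SEP}(n))\ge(q+1-\eta)N$.*

**Proof.** A Hamiltonian cycle gives a closed walk of the same length through all sites of $\Gamma$. Consider the edge multiplicities of this walk. The edges of an arc all have the same parity, and at most one of them is unused. So every arc costs at least 1, and an even arc costs at least $2-2\eta$.

Call a port *odd* if the links at it have odd total multiplicity. Exactly one of the two arcs at an odd port is even. Hence the number of even arcs is at least half the number of odd ports.

Let $n_1$ be the number of ordinary links of odd multiplicity, $n_2$ the number of ordinary links of positive even multiplicity, and $n_3$ the number of used hub links. There are at least $2n_1-n_3$ odd ports. The length of the walk is therefore at least

$$qN+(1-2\eta)(n_1-n_3/2)+n_1+2n_2+3n_3\ \ge\ qN+(2-2\eta)(n_1+n_2+n_3).$$

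The used links connect $G^+$, so $n_1+n_2+n_3\ge N$. This proves the first bound.

For the second, give weight $\eta/2$ to the cut around each site of each circle, and weight $(1-\eta)/2$ to the cut around each circle. No edge of $\Gamma$ is crossed by more weight than its length, so the weighted sum of these cuts is at most $c$. Each cut has value at least 2 on SEP($n$), which gives $qN+(1-\eta)N$. □

For each node $v$ of $G^+$, fix a cycle through the cities at the sites of $v$, called the *ring* of $v$. For a circle, the ring goes around once and has length at most $q$. The ring of the hub has length 0. We choose the rings so that $(a_e,a'_e)$ and $(b_e,w_e^0,w_e^1,b'_e)$ are subpaths for every link $e$.

**Definition 2.3.** A *state* of a link $e$ is one of the five vectors $(0,0,0)$ and $(1,\alpha,\beta)$ with $\alpha,\beta\in\{0,1\}$. The state $(0,0,0)$ leaves the rings unchanged. The state $(1,\alpha,\beta)$ replaces the four edges of the two subpaths of $e$ by

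$$(a_e,w_e^{\alpha}),\quad (a'_e,w_e^{\beta}),\quad (b_e,w_e^{1-\beta}),\quad (b'_e,w_e^{1-\alpha}).$$

This state is *merging* if $\alpha\ne\beta$.

The resulting edge values are affine functions of the state $(p,\alpha,\beta)$, with integer coefficients. Omitting the index $e$, we have $x(a,a')=x(w^0,w^1)=1-p$, and the other values are:

| | $a$ | $a'$ | $b$ | $b'$ |
|---|---|---|---|---|
| $w^0$ | $p-\alpha$ | $p-\beta$ | $1-p+\beta$ | $\alpha$ |
| $w^1$ | $\alpha$ | $\beta$ | $p-\beta$ | $1-\alpha$ |

The other ring edges have value 1, and all remaining edges have value 0. This defines an integral affine map $\varphi$ from vectors $s=(p_e,\alpha_e,\beta_e)_e$ to $\mathbb R^{E_n}$. Each coordinate of $\varphi(s)$ depends on at most one link. If each $s_e$ is a convex combination of states, then $\varphi(s)$ lies in the unit cube and satisfies the degree equations, and

$$c\,\varphi(s)\le qN+2\sum_{e\text{ ordinary}}p_e+6\sum_{e\text{ hub link}}p_e. \tag{2.2}$$

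**Lemma 2.4.** *Suppose that every link is given a state, and that the merging links form a forest in $G^+$. Then $\varphi(s)$ is a 2-factor with one cycle for each component of this forest. Every city other than the $w_e^0,w_e^1$ lies on the cycle of the component of its ring. Each of $w_e^0,w_e^1$ lies on the cycle of the component of one end of $e$.*

**Proof.** A state $(1,\alpha,\alpha)$ only moves $w_e^\alpha$ from one ring to the other. After these moves, apply the merging states one at a time. Each acts on two distinct cycles, and joins them through the paths $(a_e,w_e^\alpha,b_e)$ and $(a'_e,w_e^\beta,b'_e)$. □

The *center* of a link $e$ is the vector $(\bar p_e,\bar p_e/2,\bar p_e/2)$, where

$$\bar p_e=\begin{cases}1/d+3\eta&\text{if } e \text{ is ordinary},\\ 2\eta&\text{if } e \text{ is a hub link}.\end{cases}$$

Its coordinates are multiples of $1/M$. It is the average of the two merging states and also of the two states $(1,\alpha,\alpha)$, in each case scaled by $\bar p_e$. Thus its coordinates do not determine how often the link merges.

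**Lemma 2.5.** *Let $F$ be a random set of links that contains $e$ with probability $\mu$. Suppose that*

$$|\alpha-\beta|\le\mu,\qquad|\alpha+\beta-p|\le p-\mu,\qquad p\le1. \tag{2.3}$$

*Then $e$ can be given a random state with mean $(p,\alpha,\beta)$ that is merging exactly when $e\in F$. For the center of $e$, (2.3) holds whenever $\mu\le\bar p_e$.*

**Proof.** Give the states $(1,1,0)$ and $(1,0,1)$ the probabilities $(\mu+\alpha-\beta)/2$ and $(\mu-\alpha+\beta)/2$. Give $(1,1,1)$, $(1,0,0)$ and $(0,0,0)$ the probabilities $(\alpha+\beta-\mu)/2$, $(2p-\mu-\alpha-\beta)/2$ and $1-p$. These numbers are nonnegative by (2.3) and give the required mean. The first two sum to $\mu$ and the last three to $1-\mu$, so the state can be drawn conditionally on whether $e\in F$. □

## 3. Partial solutions

We now define fractional points in which the links at a small node set have states, while all other links are at their centers. Set

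$$m=\lfloor\kappa N/2\rfloor,\qquad J=\lfloor\eta m/4\rfloor,\qquad \psi(X)=i(X)-(1+\eta)|X|\quad\text{for } X\subseteq V(G).$$

**Definition 3.1.** A set $W\subseteq V(G)$ is *closed of level $j$* if $|W|\le m$, $\psi(W)\ge-2j$, and $\psi(W\cup A)\le\psi(W)$ for every $A\subseteq V(G)$ with $|A|\le m$.

By (2.1), the empty set is closed of level 0. A closed set of level $j$ is also closed of every higher level.

**Lemma 3.2.** *Let $W$ be closed of level $j$, and let $B\subseteq V(G)$ satisfy $j+|B|\le J$. Then $W\cup B$ is contained in a closed set of level $j+|B|$.*

**Proof.** We have $|W\cup B|\le2m$. Among the supersets of $W\cup B$ with at most $2m$ nodes, choose $X$ with $\psi(X)$ maximum. Adding one node lowers $\psi$ by at most 2, so $\psi(X)\ge-2(j+|B|)$. By (2.1), $\psi(X)\le-\eta|X|/2$. Hence $|X|\le4J/\eta\le m$. The remaining condition of Definition 3.1 follows from the choice of $X$. □

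For $W\subseteq W'\subseteq V(G)$, let $G(W,W')$ be the multigraph obtained from $G^+$ by deleting $W$, shrinking all nodes outside $W'$ to one node $*$, and deleting loops. Its edges are the links with an end in $W'$ and no end in $W$. We call them the *new* links. The hub links make this multigraph connected.

**Lemma 3.3.** *Let $W\subseteq W'$ be closed sets. There is a random spanning tree of $G(W,W')$ that contains no hub link and contains each ordinary link with probability at most $1/d+\eta$. If $q=d+2$, the tree can also be required to avoid any one given link.*

**Proof.** We use the description of the dominant of the spanning tree polytope (Tutte, Nash-Williams, Fulkerson; see Schrijver (2003), Chapter 50). A nonnegative vector dominates a convex combination of spanning trees if and only if, for each partition of the nodes into $h+1$ parts, its sum over the edges between different parts is at least $h$.

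Consider such a partition with $h\ge1$. Let $A_1,\dots,A_h$ be the parts not containing $*$, and let $A$ be their union. Since $W$ is closed, at most $(1+\eta)|A|$ edges of $G$ lie inside $A$ or join $A$ to $W$. So at least $(q-1-\eta)|A|$ ordinary new links have an end in $A$. The number of ordinary links between different parts is therefore at least

$$\sum_{u=1}^h\bigl((q-1-\eta)|A_u|-i(A_u)\bigr).$$

A singleton contributes $q-1-\eta$. By (2.1), a larger part contributes at least $2(q-2-2\eta)\ge q-1-\eta$. Thus there are at least $(q-1-\eta)h\ge(d-\eta)h$ such links. If $q=d+2$, at least $(d-\eta)h$ remain after one link is deleted. The vector with value $1/(d-\eta)\le1/d+\eta$ on the allowed links then satisfies all the partition inequalities. □

**Definition 3.4.** A vector $s$ is a *partial solution on $W$*, where $W$ is closed, if:

(i) every link with an end in $W$ has a state, and the merging ones among these links form a spanning tree of $G(\emptyset,W)$;

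(ii) every other link is at its center.

The links in (ii) and their coordinates are called *free*. We write $\mathcal S_j$ for the set of partial solutions on closed sets of level $j$.

Condition (i) says that the merging links form a forest in which each node of $W$ is connected to exactly one node outside $W$. The sets $\mathcal S_j$ increase with $j$, and $\mathcal S_0$ contains the vector with all links at their centers. Since $|W|\le\eta N$, (2.2) gives

$$c\,\varphi(s)\le\bigl(q+q/d+(5q+18)\eta\bigr)N\qquad\text{for every partial solution } s. \tag{3.1}$$

The union of a spanning tree of $G(\emptyset,W)$ and a spanning tree of $G(W,W')$ is a spanning tree of $G(\emptyset,W')$. Indeed, it has $|W'|$ links and connects every node of $W'$ to the outside. So a partial solution can be extended to $W'$ regardless of the states chosen earlier. The next lemma shows that there is also room to perturb it.

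**Lemma 3.5.** *Let $s$ be a partial solution on $W$, and let $W'\supseteq W$ be closed. Suppose that $s'$ differs from $s$ only on new links, and by at most $1/M$ in each coordinate. Then $s'$ is a convex combination of partial solutions on $W'$.*

**Proof.** Split the new links into $2q$ classes: the hub links, and $2q-1$ matchings of $G$. In one class, each node other than $*$ has degree at most 1. So each class is a forest of $G(W,W')$ and extends to a spanning tree.

With probability $\eta$, let $F$ be one of these $2q$ trees, chosen uniformly. Otherwise let $F$ be the random tree of Lemma 3.3. Each new link $e$ then belongs to $F$ with a probability $\mu$ such that

$$\eta/(2q)\le\mu\le\bar p_e-\eta .$$

Write $s'_e=(p,\alpha,\beta)$. Then $p\le1$, and

$$|\alpha-\beta|\le 2/M\le\mu,\qquad|\alpha+\beta-p|\le3/M\le\eta-1/M\le p-\mu.$$

Apply Lemma 2.5 to every new link and leave the other links as in $s$. This gives a random partial solution on $W'$ with mean $s'$. □

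## 4. Lifting, cutting and branching

We first show that partial solutions satisfy the lifted inequalities. We then show that each round of cuts costs only a constant number of levels.

### 4.1. Node lifting

**Lemma 4.1.** *If $j+2kq^\ell\le J$, then $\varphi(\mathcal S_j)\subseteq R_k(n)$.*

**Proof.** Let $s$ be a partial solution on a closed set $W$ of level $j$, and let $Q$ be a set of at most $k$ cities. We write $\varphi(s)$ as the mean of a random 2-factor in which $Q$ lies on a single cycle. Every such 2-factor has $f$-length at least $\tau(f,Q)$ for every semimetric $f$, so (1.1) follows.

For each city of $Q$, mark the node of $G^+$ whose ring contains it. For a city $w_e^0$ or $w_e^1$, mark both ends of $e$. By Lemma 2.4, it suffices to connect all marked nodes to the hub within a forest of merging links.

Replace each marked node of $W$ by the node outside $W$ to which the merging links of $s$ connect it, and discard the hub. We obtain a set $B\subseteq V(G)\setminus W$ with $|B|\le2k$. At most $2kq^\ell$ nodes are at distance less than $\ell$ from $B$ in $G$. By Lemma 3.2, there is a closed set $W'\supseteq W$ that contains them all.

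Let $F$ be the random tree of Lemma 3.3. Its links with both ends in $W'\setminus W$ split this set into components. The path of $F$ from a node of $B$ to the outside of $W'$ is a path of $G$ with at least $\ell$ edges. Hence each component that meets $B$ has at least $\ell$ nodes.

For each such component, keep its internal links and add the hub link at one of its nodes, chosen uniformly. Let $F'$ be the set of links so obtained. It is a tree that connects $B$ to the hub and has no node in $W$. It contains an ordinary link with probability at most $1/d+\eta$, and a hub link with probability at most $1/\ell=\eta$.

Both probabilities are at most $\bar p_e$. By Lemma 2.5, we can give all free links random states, with their centers as means, that are merging exactly on $F'$. Each component of the merging links of $s$ has only one node outside $W$. So these links together with $F'$ form a forest, in which all marked nodes are connected to the hub. □

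### 4.2. Lattice cuts

**Lemma 4.2.** *Let $j+M^{t+1}\le J$, and let $P$ be a compact convex subset of the cube that contains $\varphi(\mathcal S_{j+M^{t+1}})$. Then $\varphi(\mathcal S_j)\subseteq L_t(P)$.*

**Proof.** Fix $\Pi\in\mathbb Z^{t\times E_n}$. Since $\varphi$ is integral, $\Pi\varphi(s)=\Lambda s+\lambda$ for an integer matrix $\Lambda$ and an integer vector $\lambda$. Put two coordinates of $s$ in the same *class* if their columns in $\Lambda$ are congruent modulo $M$. There are at most $M^t$ classes. It therefore suffices to prove the following claim.

*Let the free coordinates of $s\in\mathcal S_h$ meet at most $\nu$ classes, where $h+\nu M\le J$. Then $s$ is a convex combination of points $s'\in\operatorname{conv}\mathcal S_{h+\nu M}$ with $\Lambda s'$ integral.*

We use induction on $\nu$. If there are no free coordinates, then $s$ is integral. Otherwise we distinguish two cases.

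*Case* (a). Some class has between 1 and $M$ free coordinates. Choose an end in $G$ of each of their links, and enlarge the closed set by Lemma 3.2 to contain these nodes. By Lemma 3.5, $s$ is a convex combination of points of $\mathcal S_{h+M}$ that have no free coordinate in this class. Apply the induction hypothesis to each of them.

*Case* (b). Every class with a free coordinate has more than $M$ of them. Select $M$ free coordinates in each such class. By Lemma 3.2, there is a larger closed set, of level $h+\nu M$, for which the links of all selected coordinates are new.

In a given class, the free coordinates of $s$ sum to $\sigma/M$ modulo 1, for an integer $\sigma$ with $0\le\sigma<M$. With probability $1-\sigma/M$, subtract $1/M$ from $\sigma$ of the selected coordinates, chosen uniformly. Otherwise, add $1/M$ to $M-\sigma$ of them, chosen uniformly. The mean change of a selected coordinate is

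$$\frac1M\left(-\Bigl(1-\frac\sigma M\Bigr)\frac\sigma M+\frac\sigma M\cdot\frac{M-\sigma}{M}\right)=0.$$

Doing this in every class gives a random vector $s'$ with mean $s$. By Lemma 3.5, $s'\in\operatorname{conv}\mathcal S_{h+\nu M}$. The vector $Ms'$ is integral, and the coordinates of $s'$ in each class have an integer sum. Since the columns of a class are congruent modulo $M$, the vector $\Lambda s'$ is integral. □

### 4.3. Semidefinite lift-and-project

**Lemma 4.3.** *Let $q=d+2$ and $j+1\le J$. Let $P$ be a compact convex subset of the cube that contains $\varphi(\mathcal S_{j+1})$. Then $\varphi(\mathcal S_j)\subseteq N_+(P)$.*

**Proof.** Let $s$ be a partial solution on a closed set $W$ of level $j$. For a free link $e$ and a state $\omega$, let $s[e,\omega]$ be obtained from $s$ by giving $e$ the state $\omega$. We first show that $s[e,\omega]\in\operatorname{conv}\mathcal S_{j+1}$.

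Choose a closed set $W'\supseteq W$ of level $j+1$ that contains an end of $e$. Take the random tree of Lemma 3.3 that avoids $e$. If $\omega$ is merging, add $e$ to the tree and remove another link from the cycle so created. Every other new link belongs to the tree with probability at most its value of $\bar p$. Applying Lemma 2.5 to these links gives a random partial solution on $W'$ with mean $s[e,\omega]$.

Now give the free links *independent* random states with their centers as means, and leave the other links as in $s$. Let $X\in\{0,1\}^{E_n}$ be the image of this random vector under $\varphi$, and let $Y$ be the mean of $(1,X)(1,X)^{\mathsf T}$. The matrix $Y$ is positive semidefinite, and $Y_0=\operatorname{diag}Y=(1,\varphi(s))$.

If $X_i$ is constant, then $Y_i$ and $Y_0-Y_i$ are nonnegative multiples of $(1,\varphi(s))$. Otherwise $X_i$ depends on a single free link $e$. By independence, $Y_i$ and $Y_0-Y_i$ are then nonnegative combinations of the vectors $(1,\varphi(s[e,\omega]))$. In both cases they lie in the cone generated by $\{1\}\times P$. □

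### 4.4. The integrality ratio

**Theorem 4.4.** *Let $d\ge3$, $t\ge1$ and $\varepsilon>0$. Let either $q=d+1$ and $\mathcal L=L_t$, or $q=d+2$ and $\mathcal L=L_t^+$. There is $\delta>0$ such that, for every sufficiently large $n$, there are a metric $c$ on $V_n$ and a number $N>0$ with the following properties:*

(a) $\tau(c)\ge(q+2-\varepsilon)N$ *and* $z(c,\mathrm{SEP}(n))\ge(q+1-\varepsilon)N$;

(b) *for $2\le k\le\delta n$ and $0\le r\le\delta n$, every branching tree with at most $2^{\delta n}$ leaves has a leaf $\Phi$ such that*

$$z\bigl(c,\mathcal L^r(R_k(n))\cap\Phi\bigr)\le(q+q/d+\varepsilon)N.$$

**Proof.** Choose $\ell\ge10$ with $(5q+18)\eta<\varepsilon$. Let $N$ be the largest even integer with $(q\ell+3q+6)N\le n$, and take the instance of Definition 2.1. Lemma 2.2 gives (a).

For large $n$, the number $J$ is at least a positive constant times $n$. So there is $\delta>0$, independent of $n$, such that

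$$\delta n\,(1+M^{t+1}+2q^\ell)\le J.$$

By Lemmas 4.1–4.3 and induction on $r$,

$$\varphi(\mathcal S_j)\subseteq\mathcal L^r(R_k(n))\qquad\text{whenever } j+rM^{t+1}+2kq^\ell\le J. \tag{4.1}$$

In particular, (4.1) applies whenever $j,k,r\le\delta n$.

We descend the branching tree from its root, keeping a partial solution $s$ such that $\varphi(s)$ satisfies the current fixings. We start in $\mathcal S_0$. Suppose that the current node branches on $x_i$. If $\varphi(s)_i$ is 0 or 1, we move to the corresponding child.

Otherwise $\varphi(s)_i$ depends on a free link. By Lemmas 3.2 and 3.5, $s$ is a convex combination of partial solutions of the next level in which this link has a state. Their images lie in the cube, so they all satisfy the current fixings. Both values of $x_i$ occur among them. We move to a child with at most half of the remaining leaves, and replace $s$ by one of these partial solutions with the corresponding value.

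The second kind of step occurs at most $\delta n$ times. We therefore reach a leaf $\Phi$ with $\varphi(s)\in\Phi$ and $s\in\mathcal S_j$ for some $j\le\delta n$. Now (4.1) and (3.1) give (b), with a positive margin.

Finally, add a small constant $\theta>0$ to all distances to make $c$ a metric. This raises the cost of every point satisfying the degree equations by $\theta n$, and so preserves (a) and (b). □

The main results follow by choosing $q$ and $d$.

**Theorem 4.5.** *For every $t\ge1$ and $\varepsilon>0$ there is $\delta>0$ such that, for every sufficiently large $n$, some metric $c$ on $V_n$ satisfies*

$$\tau(c)\ \ge\ \bigl(\tfrac98-\varepsilon\bigr)\,z\bigl(c,L_t^r(R_k(n))\bigr)\qquad\text{for all } 2\le k\le\delta n \text{ and } 0\le r\le\delta n.$$

*Moreover, every branching tree with at most $2^{\delta n}$ leaves has a leaf $\Phi$ for which this inequality holds with $L_t^r(R_k(n))\cap\Phi$ in place of $L_t^r(R_k(n))$. Both statements hold for $L_t^+$, on another metric, with $\tfrac{15}{14}$ in place of $\tfrac98$.*

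**Proof.** Apply Theorem 4.4 with a smaller $\varepsilon$. The ratio $(q+2)/(q+q/d)$ equals $9/8$ for $(q,d)=(4,3)$ and $15/14$ for $(q,d)=(7,5)$. The first statement is the case of a tree with a single leaf. □

**Corollary 4.6.** *For every $t\ge1$ and $\varepsilon>0$ there are $\gamma,\delta>0$ such that, for every sufficiently large $n$, some metric $c$ on $V_n$ has the following property. With $z_0=z(c,\mathrm{SEP}(n))$, we have $\tau(c)\ge(1+\gamma)z_0$, while*

$$z\bigl(c,(L_t^+)^r(R_k(n))\bigr)-z_0\ \le\ \varepsilon\,(\tau(c)-z_0)\qquad\text{for all } 2\le k\le\delta n \text{ and } 0\le r\le\delta n.$$

*Every branching tree with at most $2^{\delta n}$ leaves has a leaf at which the same bound holds.*

**Proof.** Apply Theorem 4.4 with $q=d+2$ and with $1/d$ in place of $\varepsilon$. It gives

$$(q+1-1/d)N\le z_0\le(q+1+3/d)N .$$

Hence the left-hand side is at most $4N/d$, while $\tau(c)-z_0\ge(1-4/d)N$. Take $d$ large. □

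## 5. Series-parallel instances

The instances above are built on expanders. For node lifting alone, we now show that a ratio of $1+\varepsilon$ requires inequalities on $2^{\Omega(1/\varepsilon)}$ nodes even on series-parallel graphs. We use the all-ones vector on a subdivided graph, a device from Carr and Simonetti (2020).

Fix $k\ge2$ and let $D=\lfloor\log_2k\rfloor+2$, so that $2k<2^D$. We define graphs with two terminals and with edge lengths $l$.

- $A_0$ is a path with two edges of length 1.
- $B_j$ has terminals $u,v$ and a further node $y$. It consists of a copy of $A_j$ and a copy of $A_0$, both joining $u$ to $y$, and of the edges $(y,v)$ and $(u,v)$ of length 1.
- $A_{j+1}$ consists of $D$ copies of $B_j$ in series, with all lengths divided by $D-1$.

Let $H$ consist of $A_D$ and two copies of $A_0$ in parallel. The total lengths satisfy $l(A_{j+1})=\frac D{D-1}(l(A_j)+4)$. Since $(\frac D{D-1})^D\le4$,

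$$l(H)\le4(2+4D)+4\le16\log_2k+44. \tag{5.1}$$

An edge set is *even* if it has even degree at every node.

**Lemma 5.1.** *If $C$ is an even edge set of $H$ and $C\cup Z$ connects all nodes, then $l(Z)\ge1$.*

**Proof.** We show by induction that $l(Z)\ge1$ in $A_j$ whenever $C$ is even and $C\cup Z$ connects every node to a terminal. In $A_0$ the set $C$ is empty, so this is clear.

In $A_{j+1}$, the set $C$ is even on each copy of $B_j$. In all copies but at most one, $C\cup Z$ connects the two terminals $u$ and $v$. Consider such a copy, with its lengths before division. If neither edge at $v$ lies in $C$, then one of them lies in $Z$. Otherwise both lie in $C$, and then $C$ is even on one of the two subgraphs $A_j$, $A_0$ joining $u$ to $y$. The induction hypothesis applies to that subgraph. In either case the copy contributes at least 1 before division, and the $D-1$ copies together contribute at least 1 after it.

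In $H$, the set $C$ is even on at least one of the three parallel parts, and the lemma follows. □

**Lemma 5.2.** *Any set of fewer than $2^D$ nodes of $H$ lies in one component of an even edge set.*

**Proof.** Each $A_j$ has a connected spanning edge set $T_j$ whose odd-degree nodes are exactly its terminals. For the inductive step, take $T_j\cup T_0\cup\{(u,v)\}$ in each copy of $B_j$.

We claim that, for any set $X$ of fewer than $2^j$ nonterminal nodes of $A_j$, some even edge set connects each node of $X$ to a terminal. This is trivial for $j=0$. In $A_{j+1}$, at most one copy of $B_j$ has $2^j$ or more nodes of $X$ among its nonterminal nodes. In that copy take $T_j\cup T_0$, which connects all nodes except $v$ to $u$. In every other copy take the cycle formed by $A_0$, $(y,v)$ and $(u,v)$, together with the even set given by induction in $A_j$. All copies but at most one connect their terminals, so the claim follows.

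In $H$, add the cycle formed by the two copies of $A_0$. □

**Theorem 5.3.** *For every $k\ge2$ there are $n$ and a shortest-path semimetric $c$ of a $K_4$-minor-free graph on $V_n$, with nonnegative edge lengths, such that*

$$\tau(c)\ \ge\ \Bigl(1+\frac1{16\log_2k+44}\Bigr)\,z(c,R_k(n)).$$

**Proof.** Let $H'$ be obtained from $H$ by replacing each edge $e$ by a path of two *halves*, each of length $l_e$. At each node $v$ of $H'$ put a set $U_v$ of $\deg(v)+1$ cities, and let $c$ be the distance in $H'$. The additional cities can be attached by pendant edges of length 0, so the underlying graph has no $K_4$ minor.

In a spanning closed walk of $H'$, the two halves of an edge have multiplicities of equal parity, not both zero. Let $C$ be the set of edges with odd halves, and $Z$ the set of edges whose halves are both even and positive. An edge of $Z$ costs at least $4l_e$, and every other edge at least $2l_e$. Lemma 5.1 gives $\tau(c)\ge2\,l(H)+2$.

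Define $x$ as follows. For each edge $(u,v)$ of $H'$, spread the value 1 evenly over the pairs in $U_u\times U_v$. Inside each $U_v$, spread the value $|U_v|-\deg(v)/2$ evenly over all pairs. Then $cx\le2\,l(H)$. By (5.1), it remains to prove that $x\in R_k(n)$.

Let $Q$ be a set of at most $k$ cities. Mark the nodes of $H$ that carry a city of $Q$, and both ends of each edge whose midpoint does. At most $2k$ nodes are marked. By Lemma 5.2, they lie in one component of an even set $C$.

Take both halves of each edge of $C$ once. For each other edge, take one of its halves twice, chosen uniformly. This gives a random multigraph on the nodes of $H'$ with even degrees. Each half has mean multiplicity 1, and the nodes carrying $Q$ lie in one component.

Follow an Euler tour of each nontrivial component. It passes through a node $v$ at most $\deg(v)$ times, so we can split $U_v$ into one nonempty path for each passage. If $v$ is isolated, take a cycle on $U_v$. Finally, permute the cities of each $U_v$ uniformly and independently. We obtain a random 2-factor with mean $x$ in which $Q$ lies on a single cycle. As in Lemma 4.1, this proves that $x\in R_k(n)$. □
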